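\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\spann}{\operatorname{span}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\dint}{d_{\mathrm{int}}}

\title{Minimal Subspace Segmentation: A Short Proof of Singleness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xia proved that a minimal subspace segmentation (MSS) can be recognized from three numbers: the number of segments, the sum of their ranks, and the smallest rank. The subspaces are allowed to intersect. This paper gives a short, self-contained proof of their singleness theorem. In place of estimates on how every segment is distributed over a competing partition, we delete one segment from all the pieces at once. The argument also lowers the required number of samples, and an example shows that the new bound is attained. The uniqueness of the MSS and the connection of the blocks of its representation matrix follow in a few lines each.
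\end{abstract}

\noindent\textbf{Keywords:} Subspace learning $\cdot$ Identifiability $\cdot$ Rank restriction $\cdot$ General position

\section{Introduction}

When finitely many vectors are drawn from $K$ unknown subspaces $\S_1,\dots,\S_K$, subspace segmentation asks which vectors come from the same subspace. Low-rank representation answers this question for independent subspaces \cite{LRR}, and sparse subspace clustering \cite{SSC} has guarantees in terms of the angles between the subspaces and the spread of the samples \cite{SC}. A more basic problem is whether the samples determine the answer at all. For random samples from subspaces of equal dimension, Poling and Lerman \cite{PL} showed that the true partition uniquely minimizes the $p$-norm of the vector of ranks when $p$ is large. Wang, Wang and Singh \cite[Appendix B]{WWS} considered partitions into sets in general position and noted that they need not be unique.

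Zhang and Xia \cite{ZX} gave a deterministic theory that allows unequal dimensions. Its central result is the singleness theorem \cite[Theorem 5]{ZX}, on which their optimization model rests.\footnote{Statement numbers in \cite{ZX} refer to the arXiv version.} Suppose that $\S_k$ has dimension $d_k$ and carries $n_k$ samples in general position. Let $d_{\min}$ be the smallest $d_k$, let $\dint$ be the largest dimension of the intersection of two of the subspaces, and let $d_0$ be the largest dimension of the intersection of one subspace with the sum of the others. The theorem says that if
\begin{align}\label{cond:ZX}
\dint<d_{\min},\qquad d_0\le d_{\min},\qquad n_k>d_k+(K-1)d_0\quad\text{for all }k,
\end{align}
then the true partition is the only one with $K$ pieces, more than $d_{\min}$ samples in each piece, and rank sum at most $\sum_k d_k$.

A proof has to deal with two ways in which a competing partition could differ from the true one:

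(1) It may scatter the samples of one subspace over many pieces.

(2) It may merge several subspaces in one piece.

The proof in \cite{ZX}, the only one we know of, controls both through the $K\times K$ table that counts the samples of each subspace in each piece. We do without this table. The contributions are as follows.

1. We prove the singleness theorem by asking only whether the \emph{span} of a piece contains $\S_k$. If no span does, each of the $n_k$ samples adds one to the rank sum, which settles (1) in one line. A single sum of inequalities then settles (2).

2. The same proof allows $K-2$ in place of $K-1$ in (\ref{cond:ZX}), and the resulting bound cannot be lowered by even one sample. It also identifies a condition on the subspaces that is necessary and sufficient for singleness when the samples are numerous.

3. The lemma behind the proof gives a short proof of the uniqueness theorem \cite[Theorem 3]{ZX} as well.

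Section \ref{sec:mss} contains the definitions, the lemma, and uniqueness. Section \ref{sec:detect} proves singleness and examines its conditions. Section \ref{sec:cons} derives the consequence for representation matrices and compares our argument with earlier ones. The whole proof of the singleness theorem consists of Lemma \ref{lma:free}, Lemma \ref{lma:dim}, and Theorem \ref{thm:single}, and it uses only elementary linear algebra.

\section{Minimal Subspace Segmentation}\label{sec:mss}

Let $X$ be a matrix whose columns, the samples, are nonzero real vectors. Equal columns count as different samples, and a subset $A$ of the samples is identified with the corresponding submatrix. We write $r(A)$ for its rank and $n(A)$ for its number of columns. The definitions below are those of \cite{ZX}.

\subsection{Nondegenerate Intersection}

A set $A$ of vectors is \emph{nondegenerate} if each subset of rank less than $r(A)$ is linearly independent. Equivalently, $r(A')=\min\{n(A'),r(A)\}$ for all $A'\subseteq A$.

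\begin{definition}
A partition $\{X_0,X_1,\dots,X_K\}$ of $X$, with distinct spans $\S_k=\spann(X_k)$, is a minimal subspace segmentation (MSS) if
\begin{itemize}
\item[(1)] each $X_k$ with $k\ge1$ is nondegenerate and linearly dependent;
\item[(2)] the pure segment $X_0$, which may be empty, is linearly independent and has no sample in $\S_1\cup\dots\cup\S_K$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:int}
For $k\ge1$ and $B\subseteq X\setminus X_k$, write $\S_k=\S_k'\oplus\S_k''$, where $\S_k'=\S_k\cap\spann(B)$ and $\S_k''\perp\S_k'$, and let $P$ be the orthogonal projection onto $\S_k''$. The segmentation is intersected nondegenerately if $PX_k$ is zero or nondegenerate for all such $k$ and $B$.
\end{definition}

General position means that the MSS satisfies two assumptions:\footnote{We impose neither of them on the index $k=0$. Doing so would only strengthen the hypotheses.}
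\begin{itemize}
\item[(i)] no sample lies in $\S_k\cap\S_\ell$ for $1\le k<\ell\le K$;
\item[(ii)] the segmentation is intersected nondegenerately.
\end{itemize}
Assumption (i) is used in the form
\begin{align}\label{closed}
X\cap\S_k=X_k,\qquad k=1,\dots,K.
\end{align}
Assumption (ii) is used only through the following lemma.

\begin{lemma}\label{lma:free}
Assume (ii), and let $A\subseteq X$ and $k\ge1$. If $\S_k\nsubseteq\spann(A)$, then no linear relation among the samples of $A$ involves a sample of $X_k$. In particular,
\begin{align}\label{delete}
r(A)=n(A\cap X_k)+r(A\setminus X_k).
\end{align}
\end{lemma}
\begin{proof}
Put $F=A\cap X_k$, and take $B=A\setminus X_k$ in Definition \ref{def:int}. The set $PX_k$ spans $\S_k''$. Its subset $PF$ does not, since otherwise $\S_k=\spann(F)+\S_k'\subseteq\spann(A)$. So $PF$ is linearly independent by (ii). A relation $Fu+Bv=0$ gives $Fu\in\S_k'$, hence $PFu=0$, and hence $u=0$.
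\end{proof}

\subsection{Uniqueness of the Segmentation}

As a first use of the lemma, we prove \cite[Theorem 3]{ZX}. This result is not needed for singleness.

\begin{theorem}\label{thm:unique}
If $X$ has an MSS satisfying (i) and (ii), then no other MSS of $X$ satisfies (i).
\end{theorem}
\begin{proof}
Let $\{X_k\}$ satisfy (i) and (ii), let $\{X_\ell'\}$ be an MSS satisfying (i), and fix $\ell\ge1$. The dependent set $X_\ell'$ is not contained in $X_0$, so it has a sample $x\in X_k$ with $k\ge1$. As $X_\ell'$ is nondegenerate and dependent, removing $x$ does not lower its rank. Thus $x$ occurs in a relation within $X_\ell'$, and Lemma \ref{lma:free} gives $\S_k\subseteq\spann(X_\ell')$. By (\ref{closed}) for the second MSS, $X_k\subseteq X_\ell'$. A dependent subset of a nondegenerate set has the same span as that set, so $X_k=X_\ell'$ by (\ref{closed}).

Any $X_k$ with $k\ge1$ that is not obtained in this way lies in the independent set $X_0'$, which is impossible. The two segmentations therefore coincide.
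\end{proof}

\section{Detection by Rank Sums}\label{sec:detect}

From now on, as in the singleness theorem of \cite{ZX}, the MSS $\{X_1,\dots,X_K\}$ has no pure segment. We take $K\ge2$, since there is only one partition when $K=1$. Put $n_k=n(X_k)$, $d_k=\dim\S_k$, and
\[
d=\sum_k d_k,\quad d_{\min}=\min_k d_k,\quad
\dint=\max_{k\ne j}\dim(\S_k\cap\S_j),\quad
d_0=\max_k\dim\Big(\S_k\cap\sum_{j\ne k}\S_j\Big).
\]
Let $\J(K,d,d_{\min})$ be the set of unordered partitions $\{A_1,\dots,A_K\}$ of $X$ such that
\[
n(A_i)>d_{\min}\quad\text{for all } i,\qquad r(A_1)+\dots+r(A_K)\le d.
\]
It contains $\{X_k\}$, because $n_k>d_k\ge d_{\min}$. We call the $A_i$ \emph{pieces} and reserve the word \emph{segments} for the $X_k$.

\subsection{Proof of Singleness}

We work under the following conditions, which are implied by (\ref{cond:ZX}):
\begin{align}\label{cond:new}
\dint<d_{\min},\qquad d_0\le d_{\min},\qquad n_k>d_k+(K-2)d_0\quad\text{for all }k.
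\end{align}
They enter through two inequalities. For $T\subseteq\{1,\dots,K\}$, write $\S_T=\sum_{k\in T}\S_k$.

\begin{lemma}\label{lma:dim}
The conditions (\ref{cond:new}) imply
\begin{itemize}
\item[(a)] $\dim\S_T>\sum_{k\in T}d_k-(|T|-1)d_{\min}$ whenever $|T|\ge2$;
\item[(b)] $n_k+r(X\setminus X_k)>d$ for all $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Build $\S_T$ by adding one subspace at a time. Then $\sum_{k\in T}d_k-\dim\S_T$ is the sum of $|T|-1$ overlaps, each the dimension of the intersection of a new subspace with the sum of the earlier ones. Every overlap is at most $d_0\le d_{\min}$, and the first is at most $\dint<d_{\min}$. This gives (a). Taking $T=\{j:j\ne k\}$ gives $r(X\setminus X_k)\ge d-d_k-(K-2)d_0$, and hence (b).
\end{proof}

\begin{theorem}\label{thm:single}
Let the MSS $\{X_1,\dots,X_K\}$ satisfy (i) and (ii). If (a) and (b) hold, and in particular if (\ref{cond:ZX}) or (\ref{cond:new}) holds, then $\{X_1,\dots,X_K\}$ is the only member of $\J(K,d,d_{\min})$.
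\end{theorem}
\begin{proof}
Let $\{A_1,\dots,A_K\}\in\J(K,d,d_{\min})$. A piece is either independent or, by Lemma \ref{lma:free}, has some $\S_k$ in its span. In both cases
\begin{align}\label{floor}
r(A_i)\ge d_{\min}.
\end{align}

Each $\S_k$ lies in the span of some piece. Otherwise (\ref{delete}) applies to all the pieces with the same $k$, and
\begin{align}\label{scatter}
d\ \ge\ \sum_i r(A_i)\ =\ n_k+\sum_i r(A_i\setminus X_k)\ \ge\ n_k+r(X\setminus X_k),
\end{align}
contrary to (b).

Assign each $k$ to one piece whose span contains $\S_k$, and let $T_i$ be the set of indices assigned to $A_i$. Then
\begin{align}\label{merge}
r(A_i)-d_{\min}\ \ge\ \sum_{k\in T_i}(d_k-d_{\min}),\qquad\text{strictly if }|T_i|\ge2.
\end{align}
Indeed, this is (\ref{floor}) if $T_i$ is empty, it is $r(A_i)\ge d_k$ if $T_i=\{k\}$, and it follows from (a) otherwise.

Summed over $i$, the right sides of (\ref{merge}) give $d-Kd_{\min}$, and the left sides give at most that. So equality holds for every $i$, and no $T_i$ has more than one element. There are $K$ indices and $K$ pieces, so after renumbering $T_k=\{k\}$ and $r(A_k)=d_k$. Thus $\spann(A_k)=\S_k$, and $A_k\subseteq X_k$ by (\ref{closed}). Both families partition $X$, so $A_k=X_k$ for all $k$.
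\end{proof}

Two special cases are singled out in \cite[Corollary 2]{ZX}, under the hypothesis $n_k>d_k+(K-1)d_0$. That hypothesis can be dropped in both.

\begin{corollary}\label{cor}
Assume (i) and (ii). If $K=2$ or $d_1=\dots=d_K$, then $\J(K,d,d_{\min})$ has exactly one member.
\end{corollary}
\begin{proof}
Let $K=2$. By (i), neither subspace contains the other, so $d_0=\dint<d_{\min}$. Since $n_k>d_k$, the conditions (\ref{cond:new}) hold.

If the dimensions are equal, then $d=Kd_{\min}$. By (\ref{floor}), which needs neither (a) nor (b), every piece has rank exactly $d_{\min}$ and is therefore dependent. By Lemma \ref{lma:free} its span contains, and so equals, some $\S_k$. By (\ref{closed}), each of the $K$ pieces lies within one of the $K$ segments, and the partitions agree.
\end{proof}

\subsection{Necessity of the Conditions}

Condition (a) cannot be avoided once a segment of smallest rank has enough samples.

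\begin{proposition}\label{prop}
Suppose that $d_s=d_{\min}$ and $n_s\ge K(d_{\min}+1)$ for some $s$. If (a) fails, then $\J(K,d,d_{\min})$ has at least two members.
\end{proposition}
\begin{proof}
Let (a) fail for $T$, and put $t=|T|\ge2$. Cut $t-1$ disjoint pieces of $d_{\min}+1$ samples from $X_s$. This leaves more than $d_{\min}$ samples in every segment. Merge what remains of the segments indexed by $T$ into one piece, and take what remains of each other segment as a piece. There are now $K$ pieces, with rank sum at most
\[
(t-1)d_{\min}+\dim\S_T+\sum_{k\notin T}d_k\le d.
\]
This partition splits $X_s$, so it is not the MSS.
\end{proof}

If $n_k\ge d+K$ for all $k$, then both (b) and the size hypothesis of Proposition \ref{prop} hold. In this range, under (i) and (ii), singleness is therefore \emph{equivalent} to (a). The next example shows that the bound on $n_k$ in (\ref{cond:new}) cannot be made non-strict for any $K\ge3$.

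\begin{example}
Let $K\ge3$ and $1\le c<m$. Choose independent subspaces $W,W_1,\dots,W_{K-1},\S_K$ with
\[
\dim W=c,\qquad \dim W_k=m-c,\qquad d_K=\dim\S_K=(K-1)(m+1),
\]
and put $\S_k=W\oplus W_k$ for $k<K$. Independently draw $n_k$ standard Gaussian vectors from each $\S_k$, where $n_k>m+(K-2)c$ for $k<K$ and $n_K=d_K+(K-2)c$.
\end{example}

General position is checked as in \cite[Theorem 4]{ZX}. Given the samples outside $X_k$, each of the finitely many sets $PX_k$ in Definition \ref{def:int} consists of independent standard Gaussian vectors in $\S_k''$, so it is almost surely zero or nondegenerate. Also $n_k>d_k$, and no $\S_k$ contains another. Hence the samples almost surely form an MSS with spans $\S_k$ that satisfies (i) and (ii).

Here $d_{\min}=m$ and $d_0=\dint=c$, so (\ref{cond:new}) fails only in that $X_K$ is one sample short. Merge $X_1,\dots,X_{K-1}$ into one piece, of rank $(K-1)m-(K-2)c$, and split $X_K$ into $K-1$ pieces of more than $m$ samples each. The rank sum is at most $(K-1)m-(K-2)c+n_K=d$. This is a second member of $\J(K,d,d_{\min})$.

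\section{Consequences and Comparison}\label{sec:cons}

\subsection{Minimal Subspace Detectable Representation}

The model of \cite{ZX} looks for a block-diagonal matrix $C$ with $X=XC$. A diagonal block $C_k$ is \emph{connected} if the graph with weights $|C_k|+|C_k|^T$ is connected. For completeness we include the passage from singleness to \cite[Theorem 10]{ZX}, which now holds under the weaker conditions. The argument for this passage is that of Zhang and Xia.

\begin{theorem}\label{thm:msdr}
Under the assumptions of Theorem \ref{thm:single}, let $X=XC$ and $r(C)=d$. Suppose that, after a reordering of the samples, $C$ is block-diagonal with $K$ blocks, each of order greater than $d_{\min}$. Then the blocks correspond to the segments $X_k$, and every block is connected. If $C$ is also symmetric, it is uniquely determined.
\end{theorem}
\begin{proof}
The samples $A_i$ of the block $C_i$ satisfy $A_i=A_iC_i$, so $\sum_i r(A_i)\le\sum_i r(C_i)=d$. By Theorem \ref{thm:single} we may take $A_k=X_k$, and then $r(C_k)=d_k$. If $C_k$ split into two diagonal blocks of orders $p,q\ge1$, nondegeneracy of $X_k$ and $p+q=n_k>d_k$ would give
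\[
r(C_k)\ge\min\{p,d_k\}+\min\{q,d_k\}>d_k.
\]
So $C_k$ is connected. If $C_k$ is symmetric, then $C_kX_k^T=X_k^T$ and $r(C_k)=d_k$ make it the orthogonal projection onto the row space of $X_k$.
\end{proof}

\subsection{Comparison with Related Work}

The original proof has three stages, all expressed through the numbers $n(A_i\cap X_k)$. First, \cite[Lemma 1]{ZX} bounds $r(A_i)$ from below by a sum of $K$ truncated terms, and a recursion with three cases compares $r(A_i)$ with $d_{\min}$. Next, \cite[Lemma 2]{ZX} shows by double counting that each $X_k$ has at least $d_k$ samples in one piece. Finally, a second double count, over several families of index sets, shows that this correspondence is a bijection.

Our proof keeps the outline of first finding a piece for every subspace and then showing that the correspondence is one-to-one. The overlap count in Lemma \ref{lma:dim} and the use of $d_{\min}$ as a baseline also come from \cite{ZX}, and the projection computation in Lemma \ref{lma:free} is implicit in the recursion of their first lemma.

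What is new is to require only $\S_k\subseteq\spann(A_i)$, rather than $n(A_i\cap X_k)\ge d_k$, and to apply the exact formula (\ref{delete}) to one segment in all the pieces together. The truncated rank bound is then unnecessary, the three cases reduce to (\ref{floor}), the first double count is replaced by (\ref{scatter}), and the second by the sum of (\ref{merge}). We do not reprove \cite[Lemma 2]{ZX}, which is valid without (ii). The singleness theorem assumes (ii) in any case, and using it at this stage both shortens the proof and saves $d_0$ samples per segment.

The property in Lemma \ref{lma:free} is familiar in matroid theory. In Helgason's natural matroid \cite{Hel}, obtained by placing points freely on given flats, a circuit that meets the points placed on a flat spans all of them; see the proof of \cite[Lemma 2.3]{BCF}. Related genericity arguments for random samples appear in \cite{PL} and in the analysis of $\ell_0$ subspace clustering \cite{Yang}. The equal-dimension case of Corollary \ref{cor} is close to \cite[Theorem 2]{PL}, which also needs only $n_k>d_k$.

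\section{Conclusion}

The singleness theorem comes down to two comparisons of rank. Scattering a segment so that no piece spans its subspace costs one unit for each sample, which (b) forbids. Merging $t$ subspaces saves their overlaps but leaves $t-1$ pieces to be filled at a cost of at least $d_{\min}$ each, which (a) makes unprofitable. Both comparisons concern exact ranks of noiseless samples. Whether they have stable versions for noisy samples is not addressed here.

\end{document}
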